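# Nearly sharp bounds on the primal limit points of the M²BF multiplier method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the M²BF multiplier method on convex programs with $m\ge 2$ inequality constraints, a Slater point and a nonempty compact solution set. The penalty parameters are bounded and bounded away from zero. For each $m$ we construct a problem with a unique Lagrange multiplier on which the primal sequence has an infeasible limit point. Hence the convergence result stated by Castillo, Matioli and Quintana fails for this method. The distance from that point to the solution set is at least $m-2$ times the diameter of the set. We prove that this is almost the worst case: the factor is less than $m-3/2$ whenever the multipliers converge, and it never exceeds $m+3\sqrt m$. In particular, the primal sequence converges without averaging whenever the solution is unique.

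**Key words:** Multiplier methods, proximal point methods, convex programming, lower bounds.

## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex functions, not necessarily differentiable. We deal with the problem

$$(P)\qquad f^*=\inf\{f(x): g_i(x)\le 0,\ i=1,\dots,m\}$$

and its dual

$$(D)\qquad \sup\{d(\mu):\mu\ge0\},\qquad d(\mu)=\inf_x\{f(x)+\langle\mu,g(x)\rangle\}.$$

As in [2], two hypotheses are in force throughout:

- (A1) The solution set $X^*$ of (P) is nonempty and compact.
- (A2) Some $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$.

**Remark 1:** By (A1) and [10, Corollary 8.7.1], all level sets of $\max\{f-f^*,g_1,\dots,g_m\}$ are bounded. By (A2), the value of (D) is $f^*$ and the sets $\{\mu\ge0:d(\mu)\ge\alpha\}$ are compact.

Castillo, Matioli and Quintana [2] state that their multiplier methods have only optimal limit points, and they single out the M²BF method as a newly covered case. We determine how much of this statement is true for that method. Let $C_m$ be the least constant $C$ such that every primal sequence of the method, on every problem with $m$ constraints, satisfies

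$$\limsup_{k\to\infty}\operatorname{dist}(x^k,X^*)\le C\operatorname{diam}X^*. \tag{1}$$

Let $C_m^*$ be the corresponding constant for problems in which (D) has a unique solution. The statement in [2] would give $C_m=0$. Propositions 4.3 and 5.1 give, for $m\ge2$,

$$K_m\le C_m^*\le\sqrt{m(m-1)}-1<m-\tfrac32,\qquad C_m^*\le C_m\le m+3\sqrt m, \tag{2}$$

where $K_2=(\sqrt3-1)/2$ and $K_m=m-2$ for $m\ge3$. Thus $C_m^*$ is determined to within $1/2$, and $C_m/m\to1$.

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Products, reciprocals, and positive and negative parts $u_\pm$ of vectors are taken componentwise.

## 2 Primal method

The logarithmic penalties in [2, formula (7)] depend on two exponents $p,q$. For $p=q$ they reduce to

$$P(y,\mu,r,c)=-\frac rc\log\Big(1-\frac{c\mu y}{r}\Big),$$

which is the M²BF penalty of Matioli and Gonzaga [8]. With $t_k=c/r^{k-1}$, the method reads as follows.

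**Algorithm 1.**

Data: $0<\underline t\le\bar t$ and $\mu^0\in\mathbb R^m_{++}$.

For $k=1,2,\dots$, choose $t_k\in[\underline t,\bar t]$ and compute

$$x^k\in\operatorname{argmin}_x\Big\{f(x)-\frac1{t_k}\sum_{i=1}^m\log\big(1-t_k\mu_i^{k-1}g_i(x)\big)\Big\},$$

$$\frac1{\mu_i^k}=\frac1{\mu_i^{k-1}}-t_kg_i(x^k),\qquad i=1,\dots,m. \tag{3}$$

The function being minimized, set to $+\infty$ outside its natural domain, is closed, proper and convex. Suppose that it were bounded above on a ray. On that ray each $g_i$ would be bounded above and $f$ would grow at most logarithmically. By convexity, all these functions would be nonincreasing there, contrary to Remark 1. So $x^k$ exists, and $\mu^k>0$.

The optimality condition says that $x^k$ minimizes $f+\langle\mu^k,g\rangle$, that is,

$$d(\mu^k)=f(x^k)+\langle\mu^k,g(x^k)\rangle. \tag{4}$$

**Remark 2:** Primal results for nonquadratic multiplier methods usually concern averages of the $x^k$. See [12] for the exponential method and [6, 7] for Bregman methods. Results without averaging are given in [1] for a different class of penalties, and in [3] for linear programming.

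For Algorithm 1 on general convex programs, the closest statement is [2, Proposition 4.4] with $p=q=1$. Its proof relies on [2, Proposition 4.3], which applies a bound $\varphi''\le M$ on the conjugate penalty at arguments that can tend to zero. For the logarithmic penalty, $\varphi''(s)=s^{-2}$. Section 5 shows that this gap cannot be repaired.

## 3 Dual method

By (3) and (4), $\{\mu^k\}$ is a proximal point sequence for $-d$ with the Bregman distance of $-\sum_i\log\mu_i$. We use the notation

$$T_k=\sum_{j=1}^kt_j,\qquad \Delta_k=f^*-d(\mu^k)\ge0,\qquad u_i^k=-\mu_i^kg_i(x^k).$$

Then (3) and (4) give

$$\mu_i^k/\mu_i^{k-1}=1-t_ku_i^k, \tag{5}$$

$$d(\mu)-d(\mu^k)\le\langle g(x^k),\mu-\mu^k\rangle=\sum_iu_i^k\Big(1-\frac{\mu_i}{\mu_i^k}\Big)\qquad(\mu\ge0). \tag{6}$$

Put also

$$E_k=\sum_i\frac{(u_i^k)^2}{1-t_ku_i^k},\qquad Q_k=\sum_i(u_i^k)^3 .$$

The next proposition replaces the monotonicity of the subgradient norms in the classical proximal method [5].

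**Proposition 3.1.** *For $k\ge2$,*

$$|u^k|^2+t_kQ_k\le E_k\le\frac{\Delta_{k-1}-\Delta_k}{t_k}\le\langle u^k,u^{k-1}\rangle. \tag{7}$$

**Proof:** The first inequality follows from $1/(1-w)\ge1+w$ for $w<1$. For the second, use (6) with $\mu=\mu^{k-1}$. For the third, use (6) at index $k-1$ with $\mu=\mu^k$. In both cases substitute (5). □

**Remark 3:** If $u^k=0$, then (7) gives $u^j=0$ for all $j\ge k$, and by (4) all these $x^j$ are optimal. The conclusions of Section 4 are then trivial, so we assume there that $u^k\ne0$ for all $k$.

## 4 Convergence results

We start with the usual averaging argument, as in [12]. We then compare $x^k$ with the average $\tilde x^k=T_k^{-1}\sum_{j\le k}t_jx^j$.

**Proposition 4.1.** *We have $u^k\to0$, $\Delta_k\downarrow0$ and $f(x^k)\to f^*$. The sequences $\{\tilde x^k\}$ and $\{\mu^k\}$ are bounded, and their limit points solve (P) and (D) respectively. Moreover,*

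$$\frac1{T_k\mu_i^k}\le\frac1{T_k\mu_i^0}-g_i(\tilde x^k). \tag{8}$$

**Proof:** By (7), $\Delta_k$ decreases to some $\Delta_\infty\ge0$ and $E_k\to0$. Hence $u^k\to0$, and (4) gives $f(x^k)\to f^*-\Delta_\infty$.

Summing (3) and using convexity gives (8). So $\limsup g_i(\tilde x^k)\le0$ and $\limsup f(\tilde x^k)\le f^*-\Delta_\infty$. By Remark 1, $\{\tilde x^k\}$ is bounded. Its limit points are feasible, so $\Delta_\infty=0$ and they are optimal. The claims about $\{\mu^k\}$ follow from Remark 1. □

In particular, $E_k=(1+o(1))|u^k|^2$. Suppose that $\mu^k\to\mu^*$ along a subsequence, and let $I=\{i:\mu_i^*=0\}$. Along that subsequence, (6) gives

$$\Delta_k\le\sum_{i\in I}u_i^k+o(|u^k|). \tag{9}$$

Every subsequence contains one of this kind. Therefore the whole sequence satisfies

$$\Delta_k\le\sqrt m\,|u_+^k|+o(|u^k|). \tag{10}$$

**Proposition 4.2.** *Let $\gamma=1+1/\sqrt m$ and $\Phi_k=|u^k|+\gamma\Delta_k$. Then $\{\Phi_k\}$ is eventually nonincreasing, and*

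$$\limsup T_k\Phi_k\le M:=m+3\sqrt m+1 .$$

**Proof:** By (7),

$$|u^{k-1}|\ge|u^k|+t_kQ_k/|u^k|\ge|u^k|-t_k|u_-^k|^2 .$$

Adding $\gamma(\Delta_{k-1}-\Delta_k)\ge\gamma t_kE_k$, we get

$$\Phi_{k-1}-\Phi_k\ge(1-o(1))\,t_k\big[(\gamma-1)|u^k|^2+|u_+^k|^2\big].$$

By (10), $\Phi_k\le(1+o(1))(|u^k|+\gamma\sqrt m|u_+^k|)$. Since $(\gamma-1)^{-1}+\gamma^2m=M$, the Cauchy–Schwarz inequality yields

$$\Phi_{k-1}-\Phi_k\ge(1-o(1))\,t_k\Phi_k^2/M .$$

As $\Phi_k\to0$, it follows that $1/\Phi_k-1/\Phi_{k-1}\ge(1-o(1))t_k/M$. Summing over $k$ completes the proof. □

**Remark 4:** Thus $\Delta_k$, $f(x^k)-f^*$ and $\mu_i^kg_i(x^k)$ are all $O(1/k)$ on each fixed run. Nonasymptotic bounds of order $\log k/k$ for mirror methods with logarithmic barriers are given in [4].

Let $B$ be the set of indices $i$ such that $g_i(x)<0$ for some $x\in X^*$, and let $b$ be its cardinality.

**Lemma 4.1.** *The sequence $(x^k,T_ku^k,T_k\Delta_k)$ is bounded. Each of its limit points $(\bar x,v,D)$ has the following properties.*

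1) *$D\ge b$.*

2) *If $\beta\ge0$ and $v_i\ge-\beta$ for all $i\in B$, then $\operatorname{dist}(\bar x,X^*)\le\beta\operatorname{diam}X^*$.*

**Proof:** We have $g_i(x^k)=-T_ku_i^k/(T_k\mu_i^k)$, which is bounded by (8) and Proposition 4.2. So $\{x^k\}$ is bounded by Remark 1.

Refine the subsequence defining the limit point so that $\tilde x^k\to\tilde x\in X^*$ and $1/(T_k\mu_i^k)\to w_i$. Then

$$0\le w_i\le-g_i(\tilde x),\qquad g_i(\bar x)=-v_iw_i,\qquad f(\bar x)=f^*.$$

1) For every $x\in X^*$ we have $\Delta_k\ge-\langle\mu^k,g(x)\rangle$, a sum of nonnegative terms. Since $T_k\Delta_k$ is bounded, $w_i>0$ for $i\in B$. Taking $x=\tilde x$ gives $D\ge\sum_{i\in B}(-g_i(\tilde x))/w_i\ge b$.

2) For $i\notin B$ we have $g_i(\tilde x)=w_i=g_i(\bar x)=0$. For $i\in B$ we have $g_i(\bar x)\le-\beta g_i(\tilde x)$. By convexity, $x'=(\bar x+\beta\tilde x)/(1+\beta)$ belongs to $X^*$. Finally, $\bar x-x'=\beta(x'-\tilde x)$. □

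The finer estimate in (2) needs two more lemmas. The first item below is akin to the computation behind the ellipsoids associated with an analytic center [11].

**Lemma 4.2.** *Let $z\ge1$, $L=\sqrt{z(z-1)}$ and $\beta\ge0$. Let $u\in\mathbb R^z$ satisfy $|u|^2\le z+\beta^2$ and $S:=\sum_iu_i\ge L-\beta$.*

1) *We have $u_i\ge-\beta$ for all $i$.*

2) *If $|u|^2=z+\beta^2$, then $\sum_iu_i^2(u_i+\beta)\ge z+L\beta$.*

**Proof:** 1) Suppose that $u_i<-\beta$. The squares of the other $z-1$ components then add up to at most $z$, so their sum is at most $L$. This gives $S<L-\beta$, a contradiction.

2) By 1) and $u_i^2\ge u_i+(u_i-1)$,

$$\sum_iu_i^2(u_i+\beta)\ge\sum_iu_i(u_i+\beta)+\sum_i(u_i-1)(u_i+\beta).$$

The first sum on the right equals $z+\beta(\beta+S)\ge z+L\beta$. The second equals $\beta^2+(1-\beta)(z-S)$. If $\beta\le1$, this is nonnegative because $2S\le|u|^2+z=2z+\beta^2$. If $\beta>1$, it is positive because $z-S\le z-L+\beta\le1+\beta$. □

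**Lemma 4.3.** *Suppose that $b\ge1$ and $\mu^k\to\mu^*$. Let $I=\{i:\mu_i^*=0\}$ and $\eta_k=1-|u_I^k|/|u^k|$. Then $N^{-1}\sum_{k\le N}\eta_k\to0$.*

**Proof:** By Proposition 4.2, Lemma 4.1 and (10), $k|u^k|$ lies between two positive constants.

Fix $\rho\in(0,1)$ and take $N$ large depending on $\rho$. The constants below are independent of $\rho$ and $N$. Put $h=\lceil\rho N\rceil$. For $N\le k<2N$, let

$$\Lambda=\sum_{j=k+1}^{k+h}t_j|u^j|,$$

which lies between two positive multiples of $\rho$. By (5),

$$1-\mu_i^{k+h}/\mu_i^k=\sum_{j=k+1}^{k+h}t_ju_i^j+O(\rho^2).$$

For $i\notin I$, the left side tends to zero as $N\to\infty$, so it is itself $O(\rho^2)$. Since $Q_j=O(N^{-3})$, inequalities (7) and (6) give

$$\sum_{j=k+1}^{k+h}t_j|u^j|^2\le\Delta_k-\Delta_{k+h}+O(N^{-2})\le|u_I^k|\Lambda+O(\rho^2/N).$$

Dividing by $\Lambda$, we find $j\in(k,k+h]$ with $|u^j|\le|u_I^k|+O(\rho/N)$. By the monotonicity of $\Phi$ and $\Delta$,

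$$\Phi_k-\Phi_{k+h}\ge\Phi_k-\Phi_j\ge|u^k|-|u^j|\ge\eta_k|u^k|-O(\rho/N).$$

The sum of the left side over $N\le k<2N$ is at most $h\Phi_N=O(\rho)$. Hence $N^{-1}\sum_{k=N}^{2N-1}\eta_k=O(\rho)$. Since $\rho$ is arbitrary, these block averages tend to zero. Splitting $[1,N]$ into dyadic blocks gives the claim. □

**Proposition 4.3.** *Let $\{x^k\}$ and $\{\mu^k\}$ be generated by Algorithm 1 under (A1) and (A2). Then $\{x^k\}$ is bounded, and the following hold.*

1) *Inequality (1) holds with $C=m+3\sqrt m$. In particular, if (P) has a unique solution, then $x^k$ converges to it.*

2) *Suppose that $\{\mu^k\}$ converges, as it does when (D) has a unique solution. If its limit has $z$ zero components, then (1) holds with*

$$C=\Big[\sqrt{z(z-1)}-\max\{b,1\}\Big]_+ .$$

**Proof:** Let $(\bar x,v,D)$ be a limit point as in Lemma 4.1. If $b=0$, that lemma applies with $\beta=0$ and proves both items. So let $b\ge1$.

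1) By Proposition 4.2, $|v|\le M-\gamma D\le M-1$. Apply Lemma 4.1 with $\beta=M-1$.

2) Let $I$ be as in Lemma 4.3. Complementarity gives $B\subset I$, so $z\ge1$. Put $L=\sqrt{z(z-1)}$. For $E>0$ and $\Delta\ge0$, let $A=A(E,\Delta)>0$ be the unique solution of

$$zA^2+\beta^2=E,\qquad\text{where }\beta=[LA-\Delta]_+ . \tag{11}$$

We have $A(\lambda^2E,\lambda\Delta)=\lambda A(E,\Delta)$ for $\lambda>0$, and $\sqrt E/z\le A\le\sqrt{E/z}$. By the implicit function theorem, $A$ is continuously differentiable, with

$$\frac{\partial A}{\partial E}=\frac1{2(zA+L\beta)}>0,\qquad\frac{\partial A}{\partial\Delta}=\frac\beta{zA+L\beta}\ge0 .$$

Let $A_k$ and $\beta_k$ be the values at $(|u^k|^2,\Delta_k)$. We claim that

$$\limsup T_kA_k\le1. \tag{12}$$

By (7), $|u^{k-1}|^2\ge|u^k|^2+2t_kQ_k$ and $\Delta_{k-1}\ge\Delta_k+t_kE_k$. Consequently

$$A_{k-1}\ge A\big(|u^k|^2+2t_kQ_k,\ \Delta_k+t_kE_k\big)=A_k+t_kA_k^2\,(R_k+o(1)),$$

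where

$$R_k=\frac{\sum_{i=1}^m(u_i^k)^2(u_i^k+\beta_k)}{A_k^2(zA_k+L\beta_k)} .$$

To justify the expansion, rescale with $\lambda=1/|u^k|$. The base points $(1,\Delta_k/|u^k|)$ stay in a compact set by (10), and the increments become $O(|u^k|)$. The sequence $\{R_k\}$ is bounded and $A_k\to0$, so

$$1/A_k-1/A_{k-1}\ge t_k(R_k+o(1)). \tag{13}$$

Consider a subsequence on which $\eta_k\to0$, and a limit point $(u,\Delta,\beta)$ of $(u^k,\Delta_k,\beta_k)/A_k$ along it. Then $u$ vanishes outside $I$ and $|u|^2=z+\beta^2$. By (9), $\sum_iu_i\ge\Delta\ge L-\beta$. Lemma 4.2 shows that $\liminf R_k\ge1$ on this subsequence.

It follows from Lemma 4.3 that, for each $\varepsilon>0$, the set $\{k:R_k<1-\varepsilon\}$ has density zero. Since $t_k\in[\underline t,\bar t]$, summing (13) proves (12).

Now put $\beta=[L-b]_+$. From (11), (12) and $D\ge b$ we obtain

$$|v|^2\le z+[L-D]_+^2\le z+\beta^2 .$$

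From (9) we obtain $\sum_{i\in I}v_i\ge D\ge L-\beta$. By Lemma 4.2, $v_i\ge-\beta$ for all $i\in I$. Lemma 4.1 completes the proof. □

**Remark 5:** The constant in 2) is at most $[z-b-\frac12]_+$. Here $z-b$ is the number of degenerate constraints, those that have a zero limiting multiplier and are active on all of $X^*$. For $m=1$, either $b=0$ or the multiplier is zero, and so $C_1=0$.

## 5 Examples

In this section we prove the lower bound in (2). We build the dual function in stages, adding affine pieces that leave earlier iterations unchanged, in the manner of a resisting oracle [9]. The primal objective is then recovered from the subgradients, as in [10, Theorem 24.8].

For $m\ge3$, each stage has three parts.

- A slight violation of the first constraint is kept up for a long time, until $ku^k$ is close to $(-K,1,\dots,1)$.
- A comparatively short sequence of steps turns this vector to nearly $(1,\dots,1,-K)$. The last constraint is then violated by about $K$.
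- A new affine piece near the origin restores the initial situation.

Fix $m\ge2$. Let $Z=\{2,\dots,m-1\}$ if $m\ge3$, and $Z=\{1\}$ if $m=2$.

### 5.1 The turn

**Lemma 5.1.** *Let $0<K'<K<K_m$. Put $v^0=(-K,1,\dots,1)$ if $m\ge3$, and $v^0=(1,1)$ if $m=2$. There exist $v^1,\dots,v^J\in\mathbb R^m$ such that:*

- *(a) $\langle v^{j-1}-v^j,v^l\rangle>0$ for $1\le j\le J$ and $0\le l\le j$.*
- *(b) $\sum_iv_i^j>1$ for $0\le j\le J$.*
- *(c) For $j\ge1$, $\sum_{i\in Z}[v_i^j-1]_+<1-v_m^j$. If $m\ge3$, also $v_1^j>-K$.*
- *(d) $v_m^J<-K'$.*

**Proof:** We use a circular arc $\Gamma(\omega)$, $0\le\omega\le\Omega<\pi$, parametrized by angle and starting at $v^0$. Its center $\Gamma_0$ will be orthogonal to its radius vectors. Denote its radius by $R$.

For $m=2$, take $\Gamma(\omega)=(\cos\omega+\sin\omega,\ \cos\omega-\sin\omega)$. Choose $\Omega<\pi/3$ so that the last coordinate ends at $-K$. The coordinate sum is $2\cos\omega>1$.

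For $m\ge3$, take the shorter arc from $\mathbf 1-(K+1)e_1$ to $\mathbf 1-(K+1)e_m$ with center $\frac{m-1-K}{m}\mathbf 1$. Here $\cos\Omega=-1/(m-1)$. The coordinate sum is constantly $m-1-K>1$, and the coordinates in $Z$ are equal to one another. The first and last coordinates of $\Gamma(\omega)-\Gamma_0$ are negative multiples of $\cos\omega$ and $\cos(\Omega-\omega)$ respectively. So the first strictly increases and the last strictly decreases.

In both cases, for $\omega>0$, the last coordinate is less than $1$ and the coordinates in $Z\cup\{m\}$ have mean less than $1$. If $m\ge3$, the first coordinate exceeds $-K$. These properties survive multiplication by a number in $(0,1)$, and they imply the inequalities in (c).

Put $\omega=\Omega/J$ and $v^j=\lambda^j\Gamma(j\omega)$, where $\cos^2\omega<\lambda<\cos\omega$. Since $\cos^{2J}(\Omega/J)\to1$, properties (b) and (d) hold if $J$ is large. The product in (a) is a positive multiple of

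$$(1-\lambda)|\Gamma_0|^2+R^2\big[\cos((j-l-1)\omega)-\lambda\cos((j-l)\omega)\big].$$

For $l=j$ the bracket is $\cos\omega-\lambda>0$. For $l<j$ it tends to $\sin\omega\,\sin((j-l)\omega)>0$ as $\lambda\uparrow\cos\omega$. So (a) holds for $\lambda$ close to $\cos\omega$. □

**Lemma 5.2.** *There exist labels $j(0)=0<j(1)\le\dots\le j(H)=J$ and numbers $\alpha_0=0$ and $\alpha_1,\dots,\alpha_J<0$ with the following property. Put*

$$\xi^h=\sum_{l=1}^hv^{j(l)},\qquad a_j(\xi)=\alpha_j-\langle v^j,\xi\rangle .$$

*Then $a_{j(h)}(\xi^h)>a_j(\xi^h)$ whenever $0\le h\le H$ and $j\ne j(h)$.*

**Proof:** Use each label $j\ge1$ exactly $n_j$ times. Take $n_J=1$, and use (a) to choose $n_{J-1},\dots,n_1$ in turn so that

$$(n_j-\tfrac12)\langle v^{j-1}-v^j,v^j\rangle>\sum_{l>j}n_l\,|\langle v^{j-1}-v^j,v^l\rangle| .$$

Let $\zeta^j=\sum_{1\le l<j}n_lv^l+v^j/2$. Define $\alpha_j$ recursively by

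$$a_j(\xi)-a_{j-1}(\xi)=\langle v^{j-1}-v^j,\xi-\zeta^j\rangle .$$

If $j(h)<j$, this difference is negative at $\xi^h$ by (a). If $j(h)\ge j$, it is positive by (a) and the choice of $n_j$. This proves the stated inequalities. The case $h=0$ gives $\alpha_j<0$. □

### 5.2 One stage of the construction

For now let $t_k=1$, and fix $\mu^0>0$. The *trajectory* of a convex function $F:\mathbb R^m\to\mathbb R$ that is bounded below on $\mathbb R^m_+$ is the sequence $(\mu^k,s^k)_{k\ge1}$ defined by

$$\mu^k>0,\qquad s^k=1/\mu^k-1/\mu^{k-1}\in\partial F(\mu^k).$$

It exists and is unique, because $\mu^k$ is the minimizer of $F(\mu)+\sum_i(\mu_i/\mu_i^{k-1}-\log\mu_i)$.

For $0<\epsilon\le1$, call $F$ *$\epsilon$-admissible* if it satisfies two conditions:

- $F$ is the maximum of finitely many affine functions, in each of which the coefficient of $\mu_m$ is at most $1$.
- Near the origin, $F(\mu)=F(0)+\langle\sigma,\mu\rangle$ with $\sigma=(\epsilon,\dots,\epsilon,1)$.

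For such $F$, put $u^k=\mu^ks^k$. As in (7), $F(\mu^{k-1})-F(\mu^k)\ge E_k$, and so $u^k\to0$. By convexity,

$$\langle\sigma,\mu^k\rangle\le F(\mu^k)-F(0)\le\sum_iu_i^k ,$$

so $\mu^k\to0$. Therefore

$$s^k=\sigma\ \text{ for large }k,\qquad k\sigma_i\mu_i^k\to1\quad(i=1,\dots,m). \tag{14}$$

**Lemma 5.3.** *Let $F$ be $\epsilon$-admissible, $N_0\ge1$ and $0<K'<K_m$. There exist $\epsilon'\le\epsilon/2$ and an $\epsilon'$-admissible function $F'\ge F$ such that:*

1) *For $k\le N_0$, the two trajectories coincide and $F'(\mu^k)=F(\mu^k)$.*

2) *The trajectory of $F'$ has $s_m^N<-K'$ for some $N>N_0$.*

**Proof:** We may assume that $F(0)=0$. Fix $K\in(K',K_m)$ and take the objects given by Lemmas 5.1 and 5.2.

*Step 1: the starting index.* Choose $\kappa\in(0,1)$ such that $\kappa v_i^j<1$ for all $i,j$. If $m\ge3$, require also $K<(1-\kappa)(m-2)$. Put $\pi_i=\kappa\epsilon$ for $i\in Z$, and $\pi_m=1$. Define $\tau^j$ by $\tau_i^j=\pi_iv_i^j$ for $i\in Z\cup\{m\}$, with $\tau_1^j=0$ if $m\ge3$.

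The vectors $\sigma-\tau^j$ are nonnegative and nonzero, so $\delta_j(k):=\langle\sigma-\tau^j,\mu^k\rangle>0$. By (14), $\delta_0(k)$ eventually decreases to zero. For $j\ge1$, (14) and (c) give

$$k\big(\delta_j(k)-\delta_0(k)\big)\to\kappa\sum_{i\in Z}(1-v_i^j)+1-v_m^j>0 .$$

If $m\ge3$, we also have $k\delta_0(k)\to1+(1-\kappa)(m-2)>K+1$.

By these facts and (14), we can fix $k_0\ge N_0$ so large that $y=1/\mu^{k_0}$ and $\delta=\delta_0(k_0)$ satisfy:

- (i) $\delta_j(k)\ge\delta$ for $0\le j\le J$ and $1\le k\le k_0$.
- (ii) $y_i/\pi_i>y_m$ for $i\in Z$.
- (iii) $F(\mu)=\langle\sigma,\mu\rangle$ for $0\le\mu\le(K+1)\mu^{k_0}$.
- (iv) $\chi_\infty<\delta$, where $\chi_\infty=(K+1)\epsilon/y_1$ if $m\ge3$, and $\chi_\infty=0$ if $m=2$.

The number $\chi_1=\sum_i(\sigma_i-\tau_i^0)/(y_i+\tau_i^0)$ is also less than $\delta$, because $Z\neq\emptyset$. Fix $\phi$ with

$$\max\{\chi_1,\chi_\infty\}<\phi<\delta .$$

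*Step 2: the new points and pieces.* Let $\nu$ be a large integer. All limits in the rest of the proof are taken as $\nu\to\infty$, with the previous choices fixed.

If $m\ge3$, put $\pi_1=y_1/((K+1)\nu)$. Let $w^j=\pi v^j$, so that $w^j\to\tau^j$. Keep $\hat\mu^k=\mu^k$ for $k\le k_0$, and continue with a *straight part* and a *turn*:

$$1/\hat\mu^{k_0+h}=y+hw^0\quad(1\le h\le\nu),\qquad\bar\mu=\hat\mu^{k_0+\nu},$$

$$1/\hat\mu^{k_0+\nu+h}=1/\bar\mu+\pi\xi^h\quad(0\le h\le H).$$

If $m\ge3$, the first coordinate increases on the straight part to $\bar\mu_1=(K+1)/y_1$. The coordinates in $Z\cup\{m\}$ decrease. So the straight part lies in the box of (iii). Direct computation gives

$$\nu\pi\bar\mu\to\mathbf 1,\qquad\nu^2\pi\big(\hat\mu^{k_0+\nu+h}-\bar\mu\big)\to-\xi^h. \tag{15}$$

In particular, the points of the turn are positive for large $\nu$, and their distances to $\bar\mu$ tend to zero. Define

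$$\psi_0(\mu)=\phi+\langle w^0,\mu\rangle,\qquad\psi_j(\mu)=\psi_0(\bar\mu)+\frac{\alpha_j}{\nu^2}+\langle w^j,\mu-\bar\mu\rangle,$$

and let $G=\max\{F,\psi_0,\dots,\psi_J\}$. By (15), $\psi_j\to\phi+\langle\tau^j,\cdot\rangle$.

*Step 3: the active pieces.* We identify the piece of $G$ that is active at each point, for large $\nu$.

For $k\le k_0$, (i) gives $\phi+\langle\tau^j,\mu^k\rangle<\langle\sigma,\mu^k\rangle\le F(\mu^k)$. Hence $G(\mu^k)=F(\mu^k)$ and $s^k\in\partial G(\mu^k)$.

At a point $\hat\mu=\hat\mu^{k_0+h}$ of the straight part, (iii) gives

$$F(\hat\mu)-\psi_0(\hat\mu)=\sum_i\frac{\sigma_i-w_i^0}{y_i+hw_i^0}-\phi .$$

The numerators are nonnegative, so this expression is convex in $h\in[1,\nu]$. Its values at the endpoints tend to $\chi_1-\phi$ and $\chi_\infty-\phi$. Thus $F-\psi_0$ is bounded above on the straight part by a negative constant independent of $\nu$. It follows that $F<\psi_j$ on the turn as well, for every $j$.

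At the same point $\hat\mu$, for $j\ge1$,

$$\psi_j(\hat\mu)-\psi_0(\hat\mu)=\frac{\alpha_j}{\nu^2}+(\nu-h)\sum_i(v_i^j-v_i^0)\,v_i^0\rho_i,\qquad\rho_i=\pi_i^2\hat\mu_i\bar\mu_i .$$

For $i\in Z\cup\{m\}$ we have $v_i^0=1$, and by (ii),

$$\rho_i=\frac1{(y_i/\pi_i+h)(y_i/\pi_i+\nu)}\le\rho_m .$$

By (c), these indices together contribute a negative amount. If $m\ge3$, the remaining term $-K(v_1^j+K)\rho_1$ is negative too. Since $\alpha_j<0$, we get $G=\psi_0$ on the straight part.

On the turn, (15) gives

$$\nu^2\big(\psi_j(\hat\mu^{k_0+\nu+h})-\psi_0(\bar\mu)\big)\to a_j(\xi^h).$$

By Lemma 5.2, the active piece is $\psi_{j(h)}$.

At each new point, therefore, the gradient of the active piece is $1/\hat\mu^k-1/\hat\mu^{k-1}$. So the trajectory of $G$ passes through $\hat\mu^1,\dots,\hat\mu^N$, where $N=k_0+\nu+H$. It has $s_m^N=v_m^J<-K'$.

*Step 4: restoring admissibility.* For large $\nu$ we have $G(0)=\max_j\psi_j(0)$, which tends to $\phi$. We claim that

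$$G(\hat\mu^k)-\hat\mu_m^k>G(0)\qquad(1\le k\le N). \tag{16}$$

For $k\le k_0$, the left side is at least $\delta_0(k)\ge\delta>\phi$. On the turn, including $\bar\mu$, (15) and (b) give, for each $j$,

$$\nu\big(G(\hat\mu^k)-\hat\mu_m^k-\psi_j(0)\big)\to\sum_iv_i^j-1>0 .$$

On the straight part, the left side of (16) equals $\phi+\sum_{i<m}w_i^0/(y_i+hw_i^0)$. This decreases in $h$, so it is at least its value at $\bar\mu$. The claim follows.

Now fix a large $\nu$ and put

$$F'(\mu)=\max\Big\{G(\mu),\ \phi'+\epsilon'\sum_{i<m}\mu_i+\mu_m\Big\}.$$

By (16), we can choose $\phi'>G(0)$ and $0<\epsilon'\le\epsilon/2$ so that $F'=G$ at $\hat\mu^1,\dots,\hat\mu^N$. Since $w_m^j=v_m^j\le1$, the function $F'$ is $\epsilon'$-admissible, and it satisfies 1) and 2). □

### 5.3 The lower bound

**Proposition 5.1.** *Let $m\ge2$, $t>0$ and $\mu^0\in\mathbb R^m_{++}$. There is a Lipschitz convex function $f:\mathbb R^m\to\mathbb R$ such that the problem $\min\{f(x):x_i\le0,\ i=1,\dots,m\}$ has the following properties.*

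1) *Its solution set is the segment $[-e_m,0]$, and its only Lagrange multiplier is $0$.*

2) *Algorithm 1, started at $\mu^0$ with $t_k=t$, generates a unique sequence $\{x^k\}$. This sequence has a limit point $\bar x$ with $\bar x_m\ge K_m$.*

*Consequently $C_m^*\ge K_m$.*

**Proof:** It suffices to treat $t=1$. For general $t$, construct the function for the starting point $t\mu^0$ and divide it by $t$.

Start with $F_1(\mu)=\sum_i\mu_i$, $\epsilon_1=1$ and $N_0=0$. Suppose that $F_l$ is $\epsilon_l$-admissible, with gradient $\sigma^l$ at the origin. By (14), we can choose $k_l>N_{l-1}$ so that $\mu^{k_l}$ lies in the interior of the region where $F_l=F_l(0)+\langle\sigma^l,\cdot\rangle$, and

$$\langle\sigma^l,\mu^{k_l}\rangle\le\min\Big\{\epsilon_l^2,\ 2m\epsilon_l\min_{i<m}\mu_i^{k_l}\Big\}. \tag{17}$$

Apply Lemma 5.3 with $K'=K_ml/(l+1)$, preserving the first $k_l$ iterations. This gives $F_{l+1}$, a parameter $\epsilon_{l+1}\le\epsilon_l/2$, and an index $N_l>k_l$ with $s_m^{N_l}<-K'$.

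For each $k$, the quantities $\mu^k$, $s^k$ and $\phi_k=F_l(\mu^k)$ are independent of $l$ for large $l$. The numbers $F_l(0)$ increase to a limit $\phi^*$. Convexity and admissibility give, for all $k,k'$,

$$\phi_{k'}\ge\phi_k+\langle s^k,\mu^{k'}-\mu^k\rangle,\qquad\phi_k-\langle s^k,\mu^k\rangle\le\phi^*\le\phi_k-\mu_m^k,\qquad s_m^k\le1. \tag{18}$$

Also $\sum_i\mu_i^k\le\phi_k\le\phi_1$, so $\{\mu^k\}$ is bounded. Hence

$$f(x)=\max\Big\{0,\ -1-x_m,\ \sup_{k\ge1}\big[\phi^*-\phi_k-\langle\mu^k,x\rangle\big]\Big\}$$

is finite, convex and Lipschitz.

Put $x^k=-s^k$. By (18), the $k$-th affine function attains the maximum at $x^k$, so $-\mu^k\in\partial f(x^k)$. The penalty $-\sum_i\log(1-\mu_i^{k-1}x_i)$ is strictly convex, and at $x^k$ it is finite with gradient $\mu^k$. Thus $x^k$ is the unique minimizer in Algorithm 1, and (3) holds.

1) By (18), $f=0$ on $[-e_m,0]$, so $f^*=0$. Conversely, let $x\le0$ and $f(x)=0$. Then $x_m\ge-1$. For $i<m$, (17) gives

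$$-x_i\mu_i^{k_l}\le\phi_{k_l}-\phi^*\le\phi_{k_l}-F_l(0)=\langle\sigma^l,\mu^{k_l}\rangle\le2m\epsilon_l\mu_i^{k_l}.$$

Letting $l\to\infty$, we get $x_i=0$.

Next, let $\mu$ solve (D). We have $x^{k_l}=-\sigma^l$ and $f(x^{k_l})\le\langle\sigma^l,\mu^{k_l}\rangle\le\epsilon_l^2$. Therefore

$$0=d(\mu)\le f(x^{k_l})-\langle\sigma^l,\mu\rangle\le\epsilon_l^2-\epsilon_l\sum_i\mu_i$$

for all $l$, which forces $\mu=0$.

2) Conditions (A1) and (A2) hold, so $\{x^k\}$ is bounded by Proposition 4.3. Since $x_m^{N_l}>K_ml/(l+1)$, any limit point $\bar x$ of $\{x^{N_l}\}$ satisfies

$$\operatorname{dist}(\bar x,X^*)\ge\bar x_m\ge K_m=K_m\operatorname{diam}X^*.\qquad\square$$

**Remark 6:** In these examples the constraints are linear with independent gradients, and $z=m$, $b=1$. For $m=2$, (2) reads $0.366\ldots\le C_2^*\le0.414\ldots$. We have not determined the exact value of $C_m^*$ for $m\ge2$, nor whether $C_m=C_m^*$. The objective constructed above is nonsmooth, and we do not know whether smooth data allow a smaller constant.

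## References

[1] A. Ben-Tal and M. Zibulevsky. Penalty/barrier multiplier methods for convex programming problems. *SIAM Journal on Optimization*, 7:347–366, 1997.

[2] R. Castillo, L. C. Matioli, and C. Quintana. A multiplier method with a class of penalty functions for convex programming. Technical report, Optimization Online 2016/01/5295, 2016.

[3] J. X. da Cruz Neto, O. P. Ferreira, A. N. Iusem, and R. D. C. Monteiro. Dual convergence of the proximal point method with Bregman distances for linear programming. *Optimization Methods and Software*, 22:339–360, 2007.

[4] A. De Marchi, Y. Malitsky, and A. B. Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.

[5] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM Journal on Control and Optimization*, 29:403–419, 1991.

[6] A. N. Iusem and R. D. C. Monteiro. On dual convergence of the generalized proximal point method with Bregman distances. *Mathematics of Operations Research*, 25:606–624, 2000.

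[7] E. Laude. All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710, 2026.

[8] L. C. Matioli and C. C. Gonzaga. A new family of penalties for augmented Lagrangian methods. *Numerical Linear Algebra with Applications*, 15:925–944, 2008.

[9] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 84. Springer, 1986.

[12] P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 60:1–19, 1993.
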